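\documentclass[11pt, reqno]{amsart}

\usepackage{amsfonts, amssymb}
\usepackage{hyperref}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\hard}{\varepsilon^{\mathrm{hard}}}
\newcommand{\mean}{\varepsilon^{\mathrm{mean}}}
\newcommand{\takerfee}{c_{\mathrm{taker}}}
\newcommand{\makerfee}{c_{\mathrm{maker}}}

\title[Latency, order count and market fills]{A sharp trade-off between latency,
order count and market fills for a Brownian price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A limit order sent under latency may be marketable when it arrives, and it then
pays the taker fee. We study this risk in the Brownian execution model of Ma,
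Saggese and Smith (one share, constant latency $\ell$, unit volatility,
continuous prices, fills on touch). The trader may send $n$ orders adaptively,
with any number in flight. If the share must be sold by time $\ell+T$, we prove
that the least probability of a market fill is asymptotic to
$6\sqrt3\,\pi\,\ell/(nT)$ as $T/\ell\to0$ and $nT/\ell\to\infty$. This is
achieved by quoting the quantiles of a normal law of variance $3\ell$ at a
uniform pace, and the lowest quote of every asymptotically optimal policy follows
the same curve. When only the mean fill time is bounded by $\ell+T$, we find the
sharp constant in the same regime, the order of magnitude for all $T\le\ell$, and
the law $n^{-1}\exp(-T/(2\ell)+O(\sqrt{T/\ell}))$ for $T\ge\ell$ and
$n\ge(T/\ell)^2$. For exponential utility, with fixed parameters and a taker fee
above the maker fee, the optimal value converges at rate $n^{-1/2}$ with an
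explicit constant. The sharp lower bounds come from an inequality for the
boundary flux of the heat equation.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A trader who has to sell through a limit order book can hit the best bid and pay
the taker fee, or can post a limit order, wait, and pay the lower maker fee.
Without latency, a limit order posted just above the bid would be filled almost
at once. With latency, the bid moves while the order travels. An order aimed
close to the bid often arrives marketable, and an order aimed far away leaves the
trader exposed to the price. The effect can be large. In a replay of futures data
in \cite{Mac26}, adding delay raises the share of a passive strategy's volume that
fills on arrival from $1.1\%$ to $27.3\%$.

Ma, Saggese and Smith \cite{MSS25} isolate this conflict in a simple model. The
bid is a Brownian motion, every order takes a time $\ell$ to arrive, and a resting
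order is filled when the bid touches it. They approximate the fill probabilities
and compute limit prices for at most $n$ child orders by backward induction, under
exponential utility. Their child orders are sent on a fixed grid whose spacing
exceeds the latency. This leaves open how much of the resulting cost is forced by
latency and how much is due to the grid.

Similar restrictions are common. Moallemi and Sa\u{g}lam \cite{MS13} obtain a
closed-form small-latency cost for a trader who revises a limit order once per
latency period. Gao and Wang \cite{GW20} take the quoting period to be longer than
the latency and expressly leave the opposite case aside. Cartea and
S\'anchez-Betancourt \cite{CS23} treat random delays with one pending order. See
\cite{LM17} for the interaction of latency with adverse selection. Several pending
orders are allowed in the theory of delayed impulse control
\cite{OS08, BP09, BHS26}. In particular, \cite{BP09} and \cite{BHS26} characterize
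the value function through systems of variational inequalities whose state records
the pending orders. We know of no earlier result that identifies the value or the
optimal policy of a limit order problem as the number of pending orders grows.

We do this for the model of \cite{MSS25}, allowing every adapted policy with $n$
orders. Sending orders in quick succession helps for the following reason. A new
order matters only if the previous one is still unfilled, and the bid is then
unlikely to be just below the previous limit price. Lowering that price by a small
amount $\delta$ therefore causes a market fill with probability of order
$\delta^2$. Each order protects the next, even though the trader has not yet seen
the outcome of either.

No fill can occur before time $\ell$. Write $T$ for the further time that the
trader is prepared to wait. Our results are as follows.
\begin{enumerate}
\item Short windows (Theorem \ref{thm:main}). Let $T/\ell\to0$ and
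$nT/\ell\to\infty$. Among policies that surely sell by time $\ell+T$,
\[
   \inf P(\text{market fill})\sim 6\sqrt3\,\pi\,\frac{\ell}{nT}.
\]
We give an explicit policy that achieves this, and show that the limiting path of
the lowest quote is unique. If only the mean fill time is bounded by $\ell+T$, the
constant becomes
\begin{equation}\label{eq:K}
   K=\Big(\int_\R\big(f(x)\Phi(-x)\big)^{1/3}dx\Big)^3\approx11.25,
\end{equation}
where $f$ and $\Phi$ are the standard normal density and distribution function.

\item Other windows (Theorem \ref{thm:all}). Under the mean constraint, the least
probability is of order $\min\{1,\ell/(nT)\}$ for all $n$ and all $T\le\ell$. It
equals $n^{-1}\exp(-T/(2\ell)+O(\sqrt{T/\ell}))$ for $T\ge\ell$ and
$n\ge(T/\ell)^2$.

\item Exponential utility (Theorem \ref{thm:utility}). Fix the latency, a horizon
beyond it, the spread $s$, fees $\takerfee>\makerfee$, and the risk aversion
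$\lambda>0$. As $n\to\infty$, the optimal value of the criterion of \cite{MSS25}
is
\[
   -\frac s2-\makerfee-\frac{\lambda\ell}2
   -(1+o(1))\sqrt{\frac{2K\ell\,(e^{\lambda(\takerfee-\makerfee)}-1)}{n}} .
\]
\end{enumerate}

The number $6\sqrt3\,\pi=(\int f^{1/3})^3$ is familiar from scalar quantization
\cite{PD51, GL00}. We borrow from that subject the use of quantile grids and of
H\"older's inequality to distribute points. The additional difficulty here is that
the cost of a repricing depends on the whole history of quotes. A pause makes it
less likely that a surviving bid is near the order, so alternating pauses and
bursts might beat steady repricing. Lemma \ref{lem:flux} rules this out with the
exact constant. Its proof uses a convex functional of two solutions of one linear
equation, in the spirit of the general relative entropy method \cite{MMP05}. The
information we need is in the boundary term.

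Section \ref{sec:model} sets up the model and estimates the risk of a repricing
from above and below. Section \ref{sec:split} constructs the policies and proves
the three theorems. Supporting estimates are collected in the Appendix.

Throughout, one share is sold, the latency is constant, and limit prices may be any
real numbers. Ticks, queues, partial fills, price impact and post-only orders are
not part of the model.

\section{The Brownian price model with orders in flight}\label{sec:model}

\subsection{Formalism}

The bid $B_t$ is a standard Brownian motion with $B_0=0$, relative to a filtration
$(\F_t)$ that satisfies the usual conditions and may carry additional randomness.
A \emph{policy with $n$ orders} consists of finite stopping times
$0\le t_1\le\dots\le t_n$ and $\F_{t_i}$-measurable limit prices
$p_i\in[-\infty,\infty]$. The price $+\infty$ is a cancellation and $-\infty$ is a
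market order. As in \cite{MSS25}, the last order is a market order, so
$p_n=-\infty$. The rules are these.
\begin{itemize}
\item Order $i$ is sent at time $t_i$. It arrives at time $t_i+\ell$ and replaces
order $i-1$. Simultaneous arrivals are processed in order of their indices.
\item If the share is unsold and $B_{t_i+\ell}\ge p_i$, there is a \emph{market
fill}.
\item Otherwise the order rests until the next one arrives. If $B$ touches $p_i$
in the meantime, there is a \emph{limit fill}.
\item Orders that arrive after the fill have no effect.
\end{itemize}
Let $\tau\ge\ell$ be the fill time and $M$ the event of a market fill. In both
cases the sale price is $B_\tau$. Taking infima over policies with $n$ orders,
define
\[
  \hard_n(T)=\inf\{P(M):\tau\le\ell+T\text{ a.s.}\},\qquad
  \mean_n(T)=\inf\{P(M):\E\tau\le\ell+T\}.
\]
Both are nonincreasing in $n$ and $T$, and $\mean_n\le\hard_n$. By Brownian
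scaling they depend only on $n$ and $T/\ell$. \emph{We take $\ell=1$ in all lemmas,
propositions and proofs.} We write $\bar\Phi=1-\Phi$, and $f_\sigma$ for the
$N(0,\sigma^2)$ density. The letter $W$ denotes an auxiliary standard Brownian
motion, and $C$ a constant that may change from line to line.

\subsection{Policies as staircases}

It never helps to raise the limit price or to cancel.

\begin{lem}\label{lem:monotone}
Replace each $p_i$ by $p_i^*=\min_{j\le i}p_j$. The new policy satisfies
$\tau^*\le\tau$ and $M^*\subset M$, and $\tau^*=\tau$ on $M^*$.
\end{lem}

\begin{proof}
The new price is never above the old one, so $\tau^*\le\tau$. Suppose that the new
policy has a market fill on order $i$. Then neither policy was filled earlier, and
$p_i^*\le B_{t_i+1}<p_{i-1}^*$, where $p_0^*=\infty$. Hence $p_i=p_i^*$, and the
old policy has the same market fill.
\end{proof}

We therefore assume $p_1\ge\dots\ge p_n$ in lower bounds. It is convenient to
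change signs and shift the clock by setting
\[
   X_t=-B_{1+t},\qquad y(t)=\max\{-p_i:t_i\le t\},\qquad \max\emptyset=-\infty .
\]
Then $\tau-1$ is the first time that $X_t\le y(t)$, and a market fill occurs when
$y$ jumps over $X$. We call a nondecreasing right-continuous function
$y:[0,\infty)\to[-\infty,\infty]$ a \emph{staircase with $n$ steps} if it takes at
most $n$ values other than $-\infty$. Let
\[
   t(x)=\inf\{t\ge0:y(t)\ge x\}
\]
be the time of the jump that covers the level $x$.

Suppose that $y$ is deterministic and that $X$ is a Brownian motion with
$X_0\sim N(0,\sigma^2)$. By time reversal, the density of $X_t$ on the event of no
fill before $t$ is
\begin{equation}\label{eq:u}
  u(t,x)=\E\big[f_\sigma(x+W_t);\,A(t,x)\big],\qquad
  A(t,x)=\{x+W_r>y(t-r)\text{ for }0<r\le t\}.
\end{equation}
If $t(x)$ is finite on an interval $J$, the probability of a market fill with $X$
in $J$ is thus
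\begin{equation}\label{eq:M}
   \M_y(J)=\int_J u(t(x),x)\,dx .
\end{equation}

\begin{remark}[Conditioning]\label{rem:cond}
Let $0<\eta<1$. For any policy, the restriction of $y+B_\eta$ to $[0,\eta]$ is
$\F_\eta$-measurable. The process $X+B_\eta$ is a Brownian motion with initial law
$N(0,1-\eta)$, independent of $\F_\eta$. So, conditionally on $\F_\eta$, every
policy acts on $[0,\eta]$ as a deterministic staircase with $\sigma^2=1-\eta$.
\end{remark}

\subsection{Risk of a market fill when repricing}

The following upper bound is proved in the Appendix.

\begin{lem}\label{lem:step}
Let $\sigma=1$, $0<h\le t$ and $v\ge0$. If $y(t-r)\ge x-vr$ for $0<r\le h$, then
for $\xi>x$
\[
   u(t,\xi)\le f(\xi)\,e^{t\xi^2/2}\,\big(2v+2|\xi|+h^{-1/2}\big)\,(\xi-x).
\]
\end{lem}

Roughly, a step of size $\delta$ in a staircase that climbs at a large steady
speed $v$ costs at most $f(x)\,v\,\delta^2$. To show that irregular climbing is no
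better, we start with a continuous barrier and a constant initial density. In the
next lemma, $w/2$ is the rate at which mass is absorbed.

\begin{lem}[Flux inequality]\label{lem:flux}
Let $c>0$. Let $Y:\R\to\R$ be continuous and piecewise linear with finitely many
pieces, with slope $v(t)\in\{0,c\}$ and $v=c$ on $(-\infty,0)$. For $z\ge0$ put
\[
  U(t,z)=P\big(Y(t)+z+W_r>Y(t-r)\text{ for all }r>0\big),\qquad w(t)=U_z(t,0).
\]
Then $w$ is continuous and positive, and for $t,z,h\ge0$,
\begin{gather}
   w(t)\,z\,e^{-2cz}\le U(t,z)\le w(t)\,z,\label{eq:lin}\\
   w(t+h)\le e^{3c\sqrt h}\,w(t),\label{eq:growth}\\
   \int_0^t\frac{v(r)}{w(r)}\,dr\le\frac t2+\frac1{8c^2}.\label{eq:flux}
\end{gather}
\end{lem}

\begin{proof}
For $t\le0$ we have $U=1-e^{-2cz}$. On each later piece $(t',t'']$, the Markov
property and the method of images show that $U$ is smooth up to $z=0$, is
continuous at $t'$, and solves
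\begin{equation}\label{eq:pde}
   U_t=\tfrac12U_{zz}+vU_z,\qquad U(t,0)=0 .
\end{equation}
Put $q=1-U$ and $g=U_z\ge0$. For $t\ge0$ we have $Y(t-r)\le Y(t)+c(t-r)$, and so
\begin{equation}\label{eq:q}
   q(t,z)\le e^{2c^2t-2cz}.
\end{equation}

Since $Y$ is nondecreasing, the definition shows that $U(t,x-Y(t))$ is
nonincreasing in $t$. Since $Y(t)-ct$ is nonincreasing, $U(t,x+ct-Y(t))$ is
nondecreasing in $t$. By \eqref{eq:pde}, these two facts say that
\begin{equation}\label{eq:g}
   -2cg\le g_z\le0,\qquad\text{and hence}\qquad w(t)e^{-2cz}\le g(t,z)\le w(t).
\end{equation}
This proves \eqref{eq:lin}. As $\int_0^\infty g\,dz=1$, it also gives
$0<w\le2c$. Thus $U$ is continuous with $U_{zz}$ bounded, so $g$ is jointly
continuous.

The first monotonicity also gives $U(t+h,z)\le U(t,z+ch)$. By \eqref{eq:lin},
$w(t+h)\le(1+ch/z)e^{2cz}w(t)$. Taking $z=\sqrt h$ proves \eqref{eq:growth}.

For \eqref{eq:flux}, consider
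\[
   \Gamma=\frac{q^2}{g},\qquad \Psi(t)=\int_0^\infty\Gamma(t,z)\,dz .
\]
On each piece, $q$ and $g$ both solve the differential equation in
\eqref{eq:pde}. Direct differentiation gives
\begin{equation}\label{eq:Gamma}
   \Gamma_t-\tfrac12\Gamma_{zz}-v\Gamma_z=-g\,\big((q/g)_z\big)^2\le0,\qquad
   \Gamma_z=-2q-\frac{q^2g_z}{g^2}.
\end{equation}
By \eqref{eq:q} and \eqref{eq:g}, both $\Gamma$ and $\Gamma_z$ are $O(e^{-2cz})$
on bounded time intervals. So $\Psi$ is finite and continuous, and integration in
$z$ produces no term at infinity. At $z=0$ we have $q=1$, and \eqref{eq:pde} gives
$g_z=-2vw$. Therefore $\Gamma(t,0)=1/w$ and $\Gamma_z(t,0)=-2+2v/w$. Integrating
\eqref{eq:Gamma} over each piece and adding, we get
\[
  \Psi(t)-\Psi(0)\le\int_0^t\Big(-\tfrac12\Gamma_z(r,0)-v\,\Gamma(r,0)\Big)dr
  =\int_0^t\Big(1-\frac{2v}{w}\Big)dr .
\]
Since $\Psi(t)\ge0$ and $\Psi(0)=1/(4c^2)$, this is \eqref{eq:flux}.
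\end{proof}

\begin{remark}
If $v\equiv c$, then $w\equiv2c$ and the left side of \eqref{eq:flux} is $t/2$. Up
to the additive constant, steady motion is extremal.
\end{remark}

To pass to a staircase, we stop its clock at each jump and insert a steep ramp.
Seen backward in time, this only raises the barrier, which is the direction of
comparison that we need.

\begin{lem}\label{lem:partition}
Let $a<b$, $c>0$ and $0<\kappa<1$. Let $y\ge a$ be a staircase with $t(b)<\infty$
that takes $m$ values in $(a,b)$. There are a partition $a=x_0<\dots<x_N=b$ and
numbers $w_1,\dots,w_N>0$ such that, with $\delta_j=x_j-x_{j-1}$,
\begin{gather}
  \delta_j\le\kappa^2/c,\qquad N\le m+1+c(b-a)/\kappa^2,\notag\\
  \int_{x_{j-1}}^{x_j}P\big(A(t(x),x)\big)\,dx
     \ge\tfrac12e^{-2\kappa}\,w_j\delta_j^2\qquad(1\le j\le N),\label{eq:p1}\\
  \sum_{j\le k}\frac{\delta_j}{w_j}
     \le\tfrac12e^{3\kappa}\Big(t(x_k)+\frac{b-a}c+\frac1{4c^2}\Big)
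     \qquad(1\le k\le N).\label{eq:p2}
\end{gather}
\end{lem}

\begin{proof}
Cut $[a,b]$ at the values of $y$, and refine to mesh $\kappa^2/c$ with as few
points as possible. Put $s_j=t(x_j)$. Then $s_0=0$, and $t(x)=s_j$ on
$(x_{j-1},x_j]$. Let $r_j=s_j+(x_{j-1}-a)/c$. Define $Y(t)=a+ct$ for $t\le0$. Let
$Y$ rise with slope $c$ from $x_{j-1}$ to $x_j$ on $[r_j,r_j+\delta_j/c]$, and let
it be constant at all other positive times. In the notation of Lemma
\ref{lem:flux}, set $w_j=w(r_j)$.

We claim that $y(s_j-r)\le Y(r_j-r)$ for $0<r\le s_j$. Choose $i<j$ with
$s_i\le s_j-r<s_{i+1}$. Then $y(s_j-r)\le x_i$. Also $r_j-r\ge s_i+(x_i-a)/c$,
which is the time at which $Y$ reaches $x_i$. This proves the claim.

Since $Y(r_j)=x_{j-1}$, the claim gives $P(A(s_j,x_{j-1}+z))\ge U(r_j,z)$. Now
\eqref{eq:p1} follows from \eqref{eq:lin}, because $c\delta_j\le\kappa$. The $j$th
ramp lasts at most $\kappa^2/c^2$, so $w\le e^{3\kappa}w_j$ along it by
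\eqref{eq:growth}. It therefore contributes at least $e^{-3\kappa}\delta_j/w_j$ to
the integral in \eqref{eq:flux}. Taking $t=r_k+\delta_k/c$ there gives
\eqref{eq:p2}.
\end{proof}

\section{Order splitting with many child orders}\label{sec:split}

In Sections \ref{sec:ladder}--\ref{sec:optimal}, limits are taken along an
arbitrary sequence of pairs $(n,T)$ with
\begin{equation}\label{eq:regime}
   T\to0,\qquad nT\to\infty .
\end{equation}

\subsection{Repricing along a ladder}\label{sec:ladder}

We begin with a family of deterministic policies. Let $S:\R\to(0,\infty)$ be
continuous and bounded between two positive constants. Put
\[
  K_S=\Big(\int_\R(Sf)^{1/3}\Big)^3,\qquad
  \nu=\Big(\frac{Sf}{K_S}\Big)^{1/3},\qquad
  \vartheta=\frac\nu S,\qquad \Theta(x)=\int_{-\infty}^x\vartheta .
\]
Let $x_i$ be the $i/n$ quantile of the probability density $\nu$, so that
$x_0=-\infty$ and $x_n=\infty$. The \emph{ladder with weight $S$} sends the price
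$p_i=-x_i$ at time $t_i=T\Theta(x_{i-1})$. One may think of $S(x)$ as the cost per
unit time of waiting at level $x$. Summing Lemma \ref{lem:step} over the steps
gives the following estimate, proved in the Appendix.

\begin{lem}\label{lem:ladder}
The ladder with weight $S$ satisfies $\tau-1\le T\int_\R\vartheta$. Under
\eqref{eq:regime},
\[
   P(M)\le\frac{K_S+o(1)}{nT},\qquad
   \E[\tau-1]\le T\Big(\int_\R\bar\Phi\,\vartheta+o(1)\Big).
\]
\end{lem}

We use two weights.
\begin{itemize}
\item If $S=1$, then $\nu=\vartheta$ is the $N(0,3)$ density and
$K_S=6\sqrt3\,\pi$.
\item If $S=\bar\Phi+\epsilon$ with $\epsilon>0$, then $\int\bar\Phi\vartheta<1$.
As $\epsilon\to0$, $K_S$ tends to the constant $K$ of \eqref{eq:K}.
\end{itemize}

\subsection{Lower bounds for general repricing}

The next statement bounds from below the product of three resources spent on an
interval of levels: market fill probability, orders, and weighted time.

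\begin{prop}\label{prop:product}
Fix $a<b$, $d>0$, and a continuous nonincreasing $S:[-\infty,\infty)\to[0,1]$.
Along \eqref{eq:regime}, let $y$ be deterministic staircases with $n$ steps, and
suppose that $\sigma\to1$ and $t(b)\to0$. Let $m$ be the number of values of $y$
in $(a,b)$, and put
\[
  \alpha=\limsup\, nT\,\M_y((a,b)),\qquad \beta=\limsup\frac mn,\qquad
  \gamma=\limsup\frac1T\int_{t(a-d)}^{t(b)}S(y(t))\,dt .
\]
If $\alpha$ and $\gamma$ are finite, then
$\alpha\beta\gamma\ge\big(\int_a^b(Sf)^{1/3}\big)^3$.
\end{prop}

\begin{proof}
Apply Lemma \ref{lem:local} of the Appendix to \eqref{eq:u}, with radius
$\rho=t(b)^{1/4}$. Uniformly in $x\in(a,b]$, this gives
\[
   u(t(x),x)\ge(1-o(1))\,f(x)\,P\big(A(t(x),x)\big).
\]
(The inequality is immediate when $t(x)=0$.)

We next discard the early history. Put $t_*=t(a-d)$ and
$\hat y(t)=\max\{y(t_*+t),a\}$, and mark the quantities attached to $\hat y$ with a
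hat. For $x\in(a,b]$ we have $\hat t(x)=t(x)-t_*$. On $\hat A(\hat t(x),x)$, the
path $x+W$ is above $a$ at time $\hat t(x)$. The part of the barrier that it has
yet to avoid lies below $a-d$. Since $t_*\to0$, the Markov property gives
\begin{equation}\label{eq:flatten}
   u(t(x),x)\ge(1-o(1))\,f(x)\,P\big(\hat A(\hat t(x),x)\big).
\end{equation}

Fix $\kappa\in(0,1)$ and apply Lemma \ref{lem:partition} to $\hat y$ with
$c=1/(\kappa T)$. The mesh tends to zero, and $N\le m+o(n)$ because
$nT\to\infty$. By \eqref{eq:M}, \eqref{eq:p1} and \eqref{eq:flatten},
\[
   \sum_jf(x_j)\,w_j\delta_j^2\le(2e^{2\kappa}+o(1))\,\M_y((a,b)).
\]
Since $S$ is nonincreasing, we may sum \eqref{eq:p2} by parts. We also have
$S(x_j)\le S(y(t_*+t))$ for $t<\hat t(x_j)$. This gives
\[
  \sum_jS(x_j)\frac{\delta_j}{w_j}\le\tfrac12e^{3\kappa}
  \Big(\int_{t_*}^{t(b)}S(y(t))\,dt+\kappa T(b-a)+\frac{\kappa^2T^2}4\Big).
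\]
The unknown numbers $w_j$ cancel in H\"older's inequality:
\[
  \Big(\sum_j\big(S(x_j)f(x_j)\big)^{1/3}\delta_j\Big)^3
  \le N\cdot\sum_jf(x_j)\,w_j\delta_j^2\cdot\sum_jS(x_j)\frac{\delta_j}{w_j}.
\]
The sum on the left is a Riemann sum. In the limit,
$(\int_a^b(Sf)^{1/3})^3\le e^{5\kappa}\alpha\beta(\gamma+\kappa(b-a))$. Now let
$\kappa\to0$.
\end{proof}

\begin{lem}\label{lem:lagrange}
Fix $\mu>0$ and put $\eta=\sqrt T$. Under \eqref{eq:regime}, uniformly over all
policies with $n$ orders,
\[
  nT\,P(M,\ \tau\le1+\eta)+\frac\mu T\,\E\big[(\tau-1)\wedge\eta\big]
  \ge2\sqrt{\mu K}-o(1).
\]
\end{lem}

\begin{proof}
By Lemma \ref{lem:monotone} and Remark \ref{rem:cond}, it is enough to prove the
bound uniformly over deterministic staircases with $\sigma^2=1-\eta$. Arguing by
subsequences, we may take a sequence of staircases along which both terms converge
to finite limits.

Fix $R>0$. The distribution function of $\min_{[0,\eta]}X$ converges uniformly to
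$\Phi$. For $t<t(R)\wedge\eta$ we have $y(t)<R$. Hence, uniformly in such $t$,
\[
   P(\tau-1>t)\ge P\big(\min_{[0,\eta]}X>y(t)\big)\ge(1-o(1))\,\bar\Phi(y(t)).
\]
It follows that
\[
   \E[(\tau-1)\wedge\eta]\ge(1-o(1))\int_0^{t(R)\wedge\eta}\bar\Phi(y(t))\,dt .
\]
The left side is $O(T)=o(\eta)$ and the integrand is at least $\bar\Phi(R)$. So
eventually $t(R)<\eta$, and then $\M_y((-R,R))\le P(M,\ \tau\le1+\eta)$.

Apply Proposition \ref{prop:product} on $(-R,R)$ with $S=\bar\Phi$. The limit of
our expression is at least
\[
   \alpha+\mu\gamma\ge2\sqrt{\mu\alpha\gamma}
   \ge2\sqrt\mu\,\Big(\int_{-R}^R(\bar\Phi f)^{1/3}\Big)^{3/2},
\]
because $\beta\le1$. Let $R\to\infty$.
\end{proof}

\subsection{Optimal policy}\label{sec:optimal}

\begin{thm}\label{thm:main}
Let $T/\ell\to0$ and $nT/\ell\to\infty$.
\begin{enumerate}
\item[(a)] We have $\hard_n(T)\sim6\sqrt3\,\pi\,\ell/(nT)$. This is achieved by
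the deterministic policy
\begin{equation}\label{eq:policy}
   t_i=\frac{i-1}n\,T,\qquad p_i=\sqrt{3\ell}\;\Phi^{-1}\Big(1-\frac in\Big),
   \qquad i=1,\dots,n .
\end{equation}
\item[(b)] Consider any policies with $n$ orders such that $\tau\le\ell+T$ a.s.\
and $P(M)\sim\hard_n(T)$. For each $r\in(0,1)$,
\[
   \ell^{-1/2}\min\{p_i:t_i\le rT\}\longrightarrow\sqrt3\;\Phi^{-1}(1-r)
   \quad\text{in probability.}
\]
\item[(c)] We have $\mean_n(T)\sim K\ell/(nT)$, with $K$ as in \eqref{eq:K}.
\end{enumerate}
\end{thm}

\begin{proof}
Put $I=\int_\R f^{1/3}$, so that $I^3=6\sqrt3\,\pi$.

(a) The policy \eqref{eq:policy} is the ladder with $S=1$, so Lemma
\ref{lem:ladder} gives the upper bound. For the lower bound, use Lemma
\ref{lem:monotone} and condition on $\F_T$ as in Remark \ref{rem:cond}. We must
have $y(T)=\infty$ a.s., since otherwise the share would remain unsold with
positive conditional probability. For any sequence of deterministic staircases
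with $y(T)=\infty$, apply Proposition \ref{prop:product} on $(-R,R)$ with $S=1$.
Here $\beta,\gamma\le1$, so letting $R\to\infty$ gives
\begin{equation}\label{eq:det}
   nT\,\M_y(\R)\ge I^3-o(1).
\end{equation}
The sequence was arbitrary, so \eqref{eq:det} is uniform in $y$. Taking
expectations proves (a).

(b) Fix $x\in\R$. We first show that deterministic staircases with $y(T)=\infty$
and $nT\M_y(\R)\to I^3$ satisfy $t(x)/T\to\Phi(x/\sqrt3)$.

Let $J_1=(-\infty,x)$, $J_2=(x,\infty)$ and $I_k=\int_{J_k}f^{1/3}$. Pass to a
subsequence along which $nT\M_y(J_k)\to\alpha_k$, the number of values of $y$ in
$J_k$ divided by $n$ tends to $\beta_k$, and $t(x)/T\to\gamma_1$. Put
$\gamma_2=1-\gamma_1$. Apply Proposition \ref{prop:product} with $S=1$ on $(-R,x)$
and on $(x+d,R)$. Letting $R\to\infty$ and $d\to0$ gives
$\alpha_k\beta_k\gamma_k\ge I_k^3$. By H\"older's inequality,
\[
  I=I_1+I_2\le\sum_k(\alpha_k\beta_k\gamma_k)^{1/3}
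  \le\big((\alpha_1+\alpha_2)(\beta_1+\beta_2)\big)^{1/3}\le I .
\]
Equality forces $\alpha_k=I^3\gamma_k$, $\beta_k=\gamma_k$ and $I_k=I\gamma_k$.
Thus $\gamma_1=I_1/I=\Phi(x/\sqrt3)$, as claimed.

Consequently, for each $\epsilon>0$ there is $\epsilon'>0$ such that, eventually,
every staircase with $y(T)=\infty$ and $|t(x)/T-\Phi(x/\sqrt3)|\ge\epsilon$ has
$nT\M_y(\R)\ge I^3+\epsilon'$. Apply this and \eqref{eq:det} to the random
staircase $y+B_T$, conditionally on $\F_T$. Since $nT\,P(M)\to I^3$, that
staircase satisfies $t(x)/T\to\Phi(x/\sqrt3)$ in probability, for every $x$.
Inverting, and using $B_T\to0$ in probability, we obtain
$y(rT)\to\sqrt3\,\Phi^{-1}(r)$ in probability. This is (b).

(c) By Lemma \ref{lem:ladder}, the ladder with $S=\bar\Phi+\epsilon$ eventually
satisfies $\E\tau\le1+T$. Letting $\epsilon\to0$ gives the upper bound.
Conversely, if $\E\tau\le1+T$, then Lemma \ref{lem:lagrange} with $\mu=K$ gives
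$nT\,P(M)+K\ge2K-o(1)$.
\end{proof}

\begin{remark}[One order at a time]\label{rem:one}
Suppose that only one limit price is sent before time $\ell=1$, as in
\cite{MSS25}. Given $\F_{1/2}$, the density of $B_1$ is at most $\pi^{-1/2}$, and
the independent variable $\max_{[1,3/2]}B-B_1$ has mean $\pi^{-1/2}$. So a limit
fill by time $3/2$ has probability at most $1/\pi$. By Markov's inequality,
$P(M)+2\,\E[\tau-1]\ge1-1/\pi$, whatever the value of $n$. Under
\eqref{eq:regime}, both terms tend to zero for the policy \eqref{eq:policy}.
\end{remark}

\subsection{Longer execution windows}

When $T$ is not small, the trader learns something useful from the price during
the execution, and Remark \ref{rem:cond} no longer suffices. The market fill
probability nevertheless remains of order $1/n$.

\begin{thm}\label{thm:all}
There is an absolute constant $C$ with the following properties.
\begin{enumerate}
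\item[(a)] For all $n\ge1$ and $0<T\le\ell$,
\[
  C^{-1}\min\Big\{1,\frac\ell{nT}\Big\}\le\mean_n(T)\le\hard_n(T)
  \le C\min\Big\{1,\frac\ell{nT}\Big\}.
\]
\item[(b)] For all $T\ge\ell$ and $n\ge(T/\ell)^2$,
\[
   \Big|\log\big(n\,\mean_n(T)\big)+\frac T{2\ell}\Big|\le C\sqrt{T/\ell}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
\emph{A lower bound for all $n$ and $T$.} Let $a=\sqrt{T+2}$ and $b=a+1/a$. We
show that
\begin{equation}\label{eq:long}
   n\,\mean_n(T)\ge\frac{f(b)}{16a^3}\ge C^{-1}(T+2)^{-3/2}e^{-T/2}.
\end{equation}
Take a policy with nonincreasing prices and $\E\tau\le1+T$, and put $p_0=\infty$.
Let $G_t$ be the last price sent by time $t$, minus $B_t$. Let $\tau_0$ be the
first time that $G_t\le1/a$. Since $G_\tau\le0$, we have $\tau_0\le\tau$. Order $i$
moves $G$ from $G_i^-=p_{i-1}-B_{t_i}$ to $G_i^+=p_i-B_{t_i}$. If $t_i\le\tau_0$,
let $d_i$ be the length of $[G_i^+,G_i^-]\cap[1/a,b]$. Otherwise let $d_i=0$.

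Consider $\psi(G)=(b-\max\{G,1/a\})_+^2$. It equals $0$ before the first order and
$a^2$ at time $\tau_0$. On $(1/a,\infty)$ it is $C^1$, with $|\psi'|\le2a$ and
$\frac12\psi''\le1$ a.e. Order $i$ increases it by at most $2ad_i$. It\^o's formula
gives $a^2\le\E\tau_0+2a\,\E\sum d_i$, and therefore
\begin{equation}\label{eq:sumd}
   \E\sum_id_i\ge\frac1{2a}.
\end{equation}

If $d_i>0$, then $G_i^->1/a$ and the share is unsold before $t_i$. Order $i$ then
produces a market fill whenever $B$ stays below $p_{i-1}$ on $[t_i,t_i+1]$ and
ends at or above $p_i$. Indeed, all earlier orders, whether resting or in flight,
have prices at least $p_{i-1}$. By the reflection principle, this event has
$\F_{t_i}$-conditional probability
\[
  \int_{G_i^+}^{G_i^-}f(z)\big(1-e^{-2G_i^-(G_i^--z)}\big)\,dz
  \ge f(b)\int_0^{d_i}(1-e^{-2r/a})\,dr\ge\frac{f(b)}{4a}\,d_i^2 ,
\]
where we used $d_i\le a$. Market fills on different orders are disjoint events,
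and $\E\sum d_i^2\ge(\E\sum d_i)^2/n$. Together with \eqref{eq:sumd}, this proves
\eqref{eq:long}.

\emph{Proof of (a).} By Theorem \ref{thm:main}, there are $T_0\in(0,1)$ and
$L\ge1$ such that (a) holds when $T\le T_0$ and $nT\ge L$. If $T\le T_0$ and
$nT<L$, the upper bound is trivial, and the lower bound follows by increasing $n$
to $\lceil L/T\rceil$. If $T_0<T\le1$, the upper bound follows by decreasing $T$
to $T_0$, and the lower bound follows from \eqref{eq:long}.

\emph{Proof of (b).} Only the upper bound remains. For $1\le T\le49$ it follows
from (a) and monotonicity in $T$. For $T>49$, put $a=\sqrt T-2$,
$N=\lceil a^3\rceil$ and $m=\lfloor n/(2N)\rfloor$. Since $n\ge(a+2)^4\ge2N$, we
have $m\ge n/(4N)$.

The policy works in rounds. A round that starts at time $r$ sends the $m$ orders
of Lemma \ref{lem:soft} in the Appendix, with times shifted by $r$ and prices by
$B_r$. The last of these has price $B_r+a$ and arrives before $r+2$. The round
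ends at the first $t\ge r+2$ with $B_t-B_r\notin(0,a)$. Call it successful if
$B_t-B_r\ge a$ at that time. In that case the share has been sold, and we send all
unused orders, which have no effect. Otherwise the next round begins.

With $Z\sim N(0,2)$, a round succeeds with probability
$q=\E[\min\{Z_+,a\}]/a\ge1/(2a)$. Its mean length is
\[
   2+\E[Z(a-Z);\,0<Z<a]\le2+a^2q .
\]
By the strong Markov property, the mean total length of the rounds is at most
$a^2+2/q\le a^2+4a$. The first $N$ rounds all fail with probability at most
$e^{-a^2/2}$. If they do, we spend the remaining orders, of which there are at
least $n/2$, on a policy from (a) with window $1$. Hence $\E\tau\le a^2+4a+2\le T$.

An order left over from an earlier round can only bring about an earlier limit
fill. So Lemma \ref{lem:soft} and part (a) give
\[
   P(M)\le N\cdot\frac{33a}m\,e^{-a^2/2+3a/2}+\frac Cn\,e^{-a^2/2}
   \le\frac1n\,e^{-T/2+C\sqrt T}.\qedhere
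\]
\end{proof}

\subsection{Exponential utility}

The stage rewards of \cite{MSS25} add up to
\[
   \mathcal R=B_\tau-\frac s2-\makerfee-(\takerfee-\makerfee)\mathbf 1_M ,
\]
where $s$ is the spread. Given a horizon $H$ and a risk aversion $\lambda$, let
$V_n$ be the supremum of $-\lambda^{-1}\log\E e^{-\lambda\mathcal R}$ over all
policies with $n$ orders and $\tau\le H$.

\begin{thm}\label{thm:utility}
Fix $0<\ell<H<\infty$, $\lambda>0$, $s$, and $\takerfee>\makerfee$. Put
$\Delta=e^{\lambda(\takerfee-\makerfee)}-1$. As $n\to\infty$,
\[
   V_n=-\frac s2-\makerfee-\frac{\lambda\ell}2
       -(1+o(1))\sqrt{\frac{2K\Delta\,\ell}n}.
\]
\end{thm}

\begin{proof}
Rescaling to $\ell=1$ divides prices and fees by $\sqrt\ell$, multiplies $\lambda$
by $\sqrt\ell$, and preserves $\Delta$. Define $P'$ by
$dP'/dP=e^{-\lambda B_1-\lambda^2/2}$. Under $P'$, the process
$B'_t=B_t+\lambda(t\wedge1)$ is a Brownian motion. Since $B'=B+\lambda$ after
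time $1$, the prices $p_i$ produce the same $\tau$ and $M$ against $B$ as the
prices $p_i+\lambda$ do against $B'$. Our earlier results therefore apply under
$P'$.

Let $Z_t=e^{-\lambda(B_t-B_1)}$. Since $\tau$ is bounded, It\^o's formula gives
\begin{equation}\label{eq:Lambda}
  \E e^{-\lambda\mathcal R}=e^{\lambda(s/2+\makerfee)+\lambda^2/2}(1+\Lambda),
  \qquad
  \Lambda=\frac{\lambda^2}2\,\E'\!\int_1^\tau Z_t\,dt+\Delta\,\E'[Z_\tau;M].
\end{equation}
Put $T=n^{-1/2}$ and $\eta=\sqrt T$. Let $D$ be the event that
$|B_t-B_1|\le\eta^{1/4}$ throughout $[1,1+\eta]$. On $D$ we have $Z_t=1+o(1)$ on
that interval, and $P'(D^c)\le4\exp(-n^{1/8}/2)$. So, uniformly over policies,
\[
  \Lambda\ge(1-o(1))\Big(\frac{\lambda^2}2\,\E'[(\tau-1)\wedge\eta]
  +\Delta\,P'(M,\ \tau\le1+\eta)\Big)-o(1/n).
\]
Lemma \ref{lem:lagrange} with $\mu=\lambda^2/(2\Delta)$ yields
$\sqrt n\,\Lambda\ge\lambda\sqrt{2K\Delta}-o(1)$.

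For the converse, fix $k,\epsilon>0$. Against $B'$, use the ladder with weight
$S=\bar\Phi+\epsilon$ and with $kT$ in place of $T$. For large $n$ it has
$\tau\le1+\eta\le H$. By the Cauchy--Schwarz and Doob inequalities, $D^c$
contributes $o(1/n)$ to $\Lambda$. Lemma \ref{lem:ladder} gives
\[
   \sqrt n\,\Lambda\le\frac{\lambda^2k}2+\frac{\Delta K_S}k+o(1).
\]
Minimizing over $k$ and letting $\epsilon\to0$ shows that
$\inf\Lambda\sim\lambda\sqrt{2K\Delta/n}$. The theorem now follows from
\eqref{eq:Lambda}.
\end{proof}

\subsection{Discussion}

Theorem \ref{thm:utility} separates two costs of latency. The term $\lambda\ell/2$
is the risk premium for holding the share until the first order can arrive, and no
policy avoids it. The gap between the fees enters only through a term of order
$\sqrt{\ell/n}$, which more orders can make as small as desired. To leading order,
doubling the number of orders reduces this term as much as halving the latency.

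In the regime of Theorem \ref{thm:main}, watching the price brings no gain to
leading order. The policy \eqref{eq:policy} is fixed at time zero, and all of its
orders are sent before the first one arrives. Its price steps near the center are
of order $\sqrt\ell/n$, so the model is relevant only when a tick is small on that
scale.

For a fixed ratio $T/\ell$, Theorem \ref{thm:all} shows that $n\,\mean_n(T)$ stays
between two positive constants as $n\to\infty$. We have not proved that it
converges.

\appendix
\section{Calculations}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Put $z=\xi-x$, $\rho^2=1+t-h$ and $k=\xi/\rho^2$. In \eqref{eq:u}, drop the
constraint for $r>h$ and weaken it for $r\le h$. This gives
\[
   u(t,\xi)\le\E\big[f_\rho(\xi+W_h);\ z+W_r+vr>0\text{ for }r\le h\big].
\]
We have $f_\rho(\xi+W_h)\le f_\rho(\xi)e^{-kW_h}$ and
$f_\rho(\xi)e^{k^2h/2}\le f(\xi)e^{t\xi^2/2}$. By Girsanov's theorem, the factor
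$e^{-kW_h-k^2h/2}$ changes the drift $v$ to $v-k$, which is at most $c=v+|\xi|$.
Finally,
\[
  P(z+W_r+cr>0\text{ for }r\le h)
  =\Phi\Big(\frac{ch+z}{\sqrt h}\Big)-e^{-2cz}\,\Phi\Big(\frac{ch-z}{\sqrt h}\Big)
  \le\frac{2z}{\sqrt{2\pi h}}+2cz .\qedhere
\]
\end{proof}

The next lemma lets us treat the initial density as locally constant. Its error is
relative to $P(A(t,x))$, which matters because that probability can be very small.

\begin{lem}\label{lem:local}
Suppose that $t>0$ and $y(t-r)\le x$ for $0<r\le t$. If
$\epsilon=\bar\Phi(\rho/\sqrt t)\le1/4$, then
\[
   P\big(A(t,x),\ |W_t|>2\rho\big)\le3\epsilon\,P(A(t,x)).
\]
\end{lem}

\begin{proof}
Write $A=A(t,x)$. Decompose $W_r$ as $(r/t)W_t$ plus an independent Brownian
bridge. This shows that $P(A\mid W_t=z)$ is nondecreasing in $z$. Hence
$P(A,\ W_t<-2\rho)\le P(A)P(W_t<-2\rho)\le\epsilon P(A)$.

Let $A'$ be the event that $W$ reaches $\rho$ by time $t$ without first violating
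the constraint that defines $A$. By the strong Markov property,
$P(A,\ W_t>2\rho)\le\epsilon P(A')$. If $A'$ occurs and $W$ stays positive
afterward, then $A$ occurs. So $P(A)\ge(1-2\epsilon)P(A')\ge P(A')/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ladder}]
Here constants may depend on $S$. Both $\nu$ and $\vartheta$ are comparable to
$e^{-x^2/6}$. Let $Y(t)=\Theta^{-1}(t/T)$. By construction, $y\ge Y$ and
$Y(t_i)=x_{i-1}$. This gives the bound on $\tau$. It also gives
\[
  \E[\tau-1]\le\int_0^{T\Theta(\infty)}P(X_t>Y(t))\,dt
  =T\int_\R\bar\Phi\Big(\frac x{\sqrt{1+T\Theta(x)}}\Big)\vartheta(x)\,dx ,
\]
and dominated convergence yields the bound on the mean.

The first and last orders contribute at most
$\Phi(x_1)+\bar\Phi(x_{n-1}/\sqrt{1+CT})$ to $P(M)$. The quantities
$\Phi(x_1/\sqrt3)$ and $\bar\Phi(x_{n-1}/\sqrt3)$ are $O(1/n)$. For small $T$, the
contribution is therefore $O(n^{-2})=o(1/(nT))$.

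Now let $2\le i\le n-1$ and $\delta_i=x_i-x_{i-1}$, and fix $d\in(0,1)$. The
interval $[x_{i-1},x_i]$ has $\nu$-mass $1/n$, which is no more than the mass on
either side of it. Since $\nu$ is positive and has Gaussian tails, it follows that
$\delta_i\le d$ for all these $i$ once $n$ is large. Apply Lemma \ref{lem:step}
with
\[
  t=t_i,\qquad x=x_{i-1},\qquad h=T\big(\Theta(x)-\Theta(x-d)\big),\qquad
  v=\frac1{T\min_{[x-d,x]}\vartheta}.
\]
Its hypothesis holds because $y\ge Y$. We have $h\ge d/v$ and
$v\ge e^{x^2/6}/(CT)$. So $2|\xi|+h^{-1/2}=o(v)$, uniformly in $i$ and in
$\xi\in[x_{i-1},x_i]$. Order $i$ thus contributes at most
\[
   (1+o(1))\,v\,\delta_i^2\max_{\xi\in[x_{i-1},x_i]}f(\xi)e^{CT\xi^2}.
\]
Bound one factor $\delta_i$ by $1/(n\min_{[x_{i-1},x_i]}\nu)$, and write the other
as an integral over $[x_{i-1},x_i]$. Summing over $i$, we get
\[
  nT\,P(M)\le o(1)+(1+o(1))\int_\R
  \frac{\max f(\xi)e^{CT\xi^2}}{\min\nu(\xi)\,\min\vartheta(\xi)}\,dx ,
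\]
where the three extrema are over $|\xi-x|\le2d$. The integrand is at most
$Ce^{-x^2/6+CTx^2+C|x|}$. Let $T\to0$ and then $d\to0$. By dominated convergence,
the integral tends to $\int f/(\nu\vartheta)=K_S$.
\end{proof}

The last lemma places an order at distance $a$ from the bid. Using $m$ orders for
this saves a factor of $m$ in risk, up to a factor $e^{O(a)}$.

\begin{lem}\label{lem:soft}
Let $a\ge5$ and $m\ge1$. For $j=1,\dots,m$, send the price $p_j=a+\log(m/j)$ at
time $t_j=(j-1)/(am)$. The probability that one of these orders produces a market
fill is at most $33a\,e^{-a^2/2+3a/2}/m$.
\end{lem}

\begin{proof}
The first order contributes $\bar\Phi(a+\log m)\le e^{-a^2/2}/m$. Up to time
$1/a$, the staircase lies on or above $Y(t)=-a+\log(at)$, and $Y(t_j)=-p_{j-1}$.
For $j\ge2$, apply Lemma \ref{lem:step} with $t=t_j$, $x=-p_{j-1}$, $h=t_j/2$ and
$v=2/t_j$.

Let $\xi\in[-p_{j-1},-p_j]$, and write $|\xi|=a+L$ with $L\ge\log(m/j)$. We have
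$2v+2|\xi|+h^{-1/2}\le8|\xi|/t_j$. Since $t_j\le1/a$ and $a\ge5$,
\[
  |\xi|\,f(\xi)\,e^{t_j\xi^2/2}
  \le\exp\Big(a+L-\Big(1-\frac1a\Big)\Big(\frac{a^2}2+aL\Big)\Big)
  \le e^{-a^2/2+3a/2}\Big(\frac jm\Big)^3 .
\]
The step has size at most $1/(j-1)$. Order $j$ therefore contributes at most
\[
  \frac{8am}{j-1}\Big(\frac jm\Big)^3\frac{e^{-a^2/2+3a/2}}{2(j-1)^2}
  \le\frac{32a}{m^2}\,e^{-a^2/2+3a/2}.
\]
Summing over $j$ completes the proof.
\end{proof}

\end{document}
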